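# Better Classifiers Can Make Performative Persuasion Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that uses Bayesian persuasion against misinformation cannot lose in a single round by adopting a more informative classifier. We ask how far this guarantee extends to the performative process of Hossain, Mladenovic, Chen and Gidel, in which the platform signals optimally in each round and the next prior gives weight $1-\lambda$ to the shared content. With at least three states and unrestricted user utilities, a classifier with error at most $(1-\lambda)^2/10$ has no safe replacement: every other classifier, up to relabeling, yields lower long-run utility on some instance. For $\lambda=0$ and any two distinct classifiers with error at most $\varepsilon$, the utility can fall from $1-O(\sqrt\varepsilon)$ to $O(\sqrt\varepsilon)$. For $\lambda=0$, binary features and perfectly predicted popularity, any reduction of a symmetric error $\varepsilon$ can raise long-run misinformation from $O(\sqrt\varepsilon)$ to $1-O(\sqrt\varepsilon)$, even with a purely popularity-driven user. Lastly, for $\lambda=0$ and $n\ge3$ states, we find the exact accuracy up to which a classifier with uniform errors can be safely replaced by a perfect one. It is $2\sqrt3-3\approx46.4\%$ for three states and is asymptotic to $2/n$.

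## 1 Introduction

A social media platform can discourage misinformation without removing posts. It predicts the veracity and popularity of a draft and advises the author on whether to share it. Hossain, Mladenovic, Chen and Gidel [1] model this as Bayesian persuasion with a noisy classifier. They characterize when one symmetric confusion matrix is better than another on every single-round instance. They also introduce a performative process, in which shared content shapes the next prior, and they evaluate it by the platform's utility at the limit.

A platform will want to use both parts of this theory together, since classifiers are upgraded and then deployed for many rounds. Call a replacement *safe* if it lowers the utility at the limit on no instance. One would expect a large improvement to be safe, and a switch to perfect predictions above all.

We show that even this switch is usually unsafe. A user follows advice to withhold a post only if the withheld posts are, on average, ones she does not want to share. To withhold harmful posts that she likes, the platform pools them with harmless posts that she dislikes. A better classifier changes which pools are worth forming. The platform then earns more today, but it can leave a much worse distribution of content for later rounds.

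**Our contributions:** Section 3 defines safe replacement on instances where both parties initially prefer sharing. Section 4 proves that the process converges on these instances and gives a numerical example.

Section 5 gives our lower bounds. With at least three states, every ordered pair of distinct, sufficiently accurate classifiers has an instance on which the first does far better than the second (Theorem 1). Consequently, a sufficiently accurate classifier has no safe replacement other than its relabelings (Corollary 1). When $\lambda=0$, an accuracy of 90% in each state is enough. These instances use general user utilities. Theorem 2 shows that, with binary features and perfectly predicted popularity, an upgrade can increase misinformation itself when the user cares only about popularity.

Section 6 finds the exact boundary for classifiers with uniform errors, $n\ge3$ states and $\lambda=0$. The perfect classifier is a safe replacement if and only if the old accuracy is at most an explicit threshold, which is below $2/(n+1)$ (Theorem 3). Section 7 discusses what remains open.

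## 2 Related Works

The closest work is [1], from which we take the model. It builds on Bayesian persuasion [2], its linear programming formulation [3], and performative prediction [4, 5]. Theorem 1 of [1] ranks symmetric classifiers in one round by inclusion of the convex hulls of their rows. Theorem 5 there compares the stable point with the initial prior for a fixed classifier. We compare the limits reached by different classifiers, a question for which we know of no earlier result.

The comparison of information structures goes back to Blackwell [6]. Renou and Venel [7] compare sequences of experiments in discounted decision problems. Closest in spirit to our question, Sato and Shimizu [8] show that the corresponding order in social learning is strictly stronger than Blackwell's. Full information still dominates every experiment in their order, whereas in ours it does not. Si and Zhou [9] study a drawback of precision in screening when agents exert strategic effort. In our setting nobody manipulates the classifier, and its confusion matrix never changes.

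Two ingredients are familiar. Moving members out of a group can improve its average, an effect known in medicine through the Will Rogers phenomenon [10]. Also, for experiments with linearly independent signals, inclusion of the cones of signals implies Blackwell dominance; see [11] and the proof of Theorem 1 in [1]. We include the short argument where we need it.

## 3 Model

**States and Predictions:** A post has a state $\theta\in\{1,\dots,n\}$. A *classifier* is an $n\times n$ matrix $Q$, where $Q_{j\theta}$ is the probability of label $j$ in state $\theta$. It has *error at most $\varepsilon$* if $Q_{\theta\theta}\ge1-\varepsilon$ for all $\theta$. The perfect classifier is $I$. In [1], a state is a pair of misinformation and popularity levels and $Q$ is a Kronecker product, so statements about all classifiers cover that case. We write $\circ$ for the coordinatewise product and $x_+=\max(x,0)$.

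**Actions and Utilities:** The platform receives $u_\theta$ if the post is shared and $0$ otherwise, as in the experiments of [1]. The user's gain from sharing over not sharing is $w_\theta$. She is *popularity-driven* if this gain depends only on popularity.

**Definition 1.** An instance $(u,w,\mu_0)$ is *regular* if the prior $\mu_0$ has full support, $u\cdot\mu_0>0$ and $w\cdot\mu_0>0$.

The first inequality is the hypothesis of Theorem 5 of [1]. The second says that the user strictly prefers to share when given no advice. All instances below are regular.

**Signaling Scheme:** A scheme is a vector $\pi\in[0,1]^n$, where $\pi_j$ is the probability of advising the user to withhold a post with label $j$. State $\theta$ is then withheld with probability $y_\theta$, where $y=Q^\top\pi$. At a prior $\mu$ with $w\cdot\mu>0$, the linear program of [1] is
$$\max_{\pi\in[0,1]^n}\ -u\cdot(\mu\circ y)\qquad\text{subject to}\qquad w\cdot(\mu\circ y)\le0.\tag{1}$$
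The constraint makes the advice to withhold persuasive, and it implies that the advice to share is persuasive too. The platform's single-round utility is $u\cdot\mu$ plus the value of (1).

**Performative Model:** Fix $\lambda\in[0,1)$. In round $t$ the platform uses an optimal scheme $\pi_t$ for $\mu_t$. With $\rho_t$ denoting the distribution of the shared posts,
$$\mu_{t+1}=\lambda\mu_t+(1-\lambda)\rho_t .$$
A round is *active* if (1) has positive value. Otherwise the platform uses $\pi_t=0$, and the prior is stable from then on. A *run* is any sequence produced in this way. Every run converges (Lemma 1), and its *long-run utility* is $U(Q)=u\cdot\mu_\infty$.

**Definition 2.** $Q'$ is a *safe replacement* for $Q$ if, on every regular instance, $U(Q')\ge U(Q)$ for some pair of runs.

The remaining ties play no role. Every bound below holds for all runs, and our positive results hold for all pairs of runs.

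## 4 Preliminaries

### 4.1 The Process as a Filter

Let $m$ be a positive vector proportional to $\mu_0$, and put $\alpha=u\circ m$ and $\beta=w\circ m$. The following lemma is proved in Appendix A.

**Lemma 1.** *In every run, $\mu_t$ is proportional to $m\circ X_t$, where $X_0=\mathbf 1$ and*
$$X_{t+1}=X_t\circ(\mathbf 1-\gamma_tQ^\top\pi_t)\quad\text{for some }\gamma_t\in[1-\lambda,1].$$
*The sequences $\alpha\cdot X_t$, $\beta\cdot X_t$ and $u\cdot\mu_t$ are positive and non-decreasing. The run converges, and*
$$U(Q)=\frac{\alpha\cdot X_\infty}{m\cdot X_\infty}\ge(1-\lambda)\,u\cdot\rho_0 .$$

We prove convergence directly because the limit need not be $\rho_0$, the value stated for $\lambda>0$ in Theorem 3 of [1]. For example, take two states, $u=w=(1,-1)$, symmetric error $1/4$, $\lambda=1/2$ and $\mu_0(2)=3/10$. Then $\rho_0(2)=1/8$, but the process stops at $\mu_1(2)=17/80$. The reason is that the posterior attached to a label moves with the prior.

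### 4.2 Gains and Credits

In round $t$, define the *gain* and the *credit* of label $j$ by
$$G_j=-\big(Q(\alpha\circ X_t)\big)_j,\qquad D_j=-\big(Q(\beta\circ X_t)\big)_j .$$
Up to scaling, (1) maximizes the total gain $\pi\cdot G$ subject to a non-negative total credit $\pi\cdot D$. By duality, its value is $\min_{\nu\ge0}\sum_j(G_j+\nu D_j)_+$. We call a minimizer $\nu$ a *multiplier*. Every optimal scheme satisfies
$$\pi_j=1\text{ if }G_j+\nu D_j>0,\qquad \pi_j=0\text{ if }G_j+\nu D_j<0,\qquad \nu\,\pi\cdot D=0.\tag{2}$$
Conversely, if a feasible $\pi$ and some $\nu\ge0$ satisfy (2), then $\pi$ is optimal and $\nu$ is a multiplier.

### 4.3 Example

Posts are true or false (T, F) and popular or unpopular (P, U). Popularity is predicted perfectly, and $\lambda=0$.

| $\theta$ | TP | TU | FP | FU |
|---|---|---|---|---|
| $\mu_0$ | 0.25 | 0.05 | 0.50 | 0.20 |
| $u$ | 10 | 9 | −4 | −3 |
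| $w$ | 1 | −2 | 1 | −2 |

With a perfect misinformation classifier, the platform withholds all of FU and spends the credit on $4/5$ of FP. More credit would cost $4.5$ per unit from TU and return only $4$. The process stops there.

Now suppose the misinformation label is flipped with probability $0.1$. Credit from label TU costs $0.345/0.13\approx2.65$ per unit, and it returns $1.55/0.475\approx3.26$ on label FP. The platform therefore withholds labels FU and FP, together with $21/26$ of label TU. It withholds label FU once more in the next round and then stops.

| Misinformation classifier | First-round utility | Long-run utility | Long-run misinformation |
|---|---|---|---|
| 90% accurate | 2.12 | 7.48 | 17.8% |
| Perfect | 2.55 | 6.38 | 25.0% |

## 5 Replacing an Accurate Classifier

The reversal in the example occurs for every pair of accurate classifiers, however close or far apart they are. Proofs for this section are in Appendix B.

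**Theorem 1.** *Let $n\ge3$, $\lambda\in[0,1)$ and $0<\varepsilon\le(1-\lambda)/9$. Let $Q\ne Q'$ be classifiers with error at most $\varepsilon$. For every $g\in(0,1]$ there is a regular instance with $|u_\theta|\le1$ on which*
$$U(Q)\ge(1-\lambda)(1-2\varepsilon)\frac{g}{g+\varepsilon}\qquad\text{and}\qquad U(Q')\le\frac{6g}{1-\lambda}.$$

For $\lambda=0$ and $g=\sqrt\varepsilon$, this gives $U(Q)\ge1-2\sqrt\varepsilon$ and $U(Q')\le6\sqrt\varepsilon$. Long-run utilities lie in $(0,1]$ here, so the loss tends to the largest possible one as $\varepsilon\to0$.

The main case of the construction uses a rare harmful state, an abundant state of little value, and some rare valuable states. The user's utility is tuned to the pair $(Q,Q')$. Under $Q$, the harmful label can be withheld only together with the abundant one. Under $Q'$ it can be withheld alone, so the abundant content survives. Lemma 1 shows that later rounds cannot undo this.

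A safe replacement for an accurate classifier must itself be accurate. This lets us remove the assumption on $Q'$.

**Corollary 1.** *Let $n\ge3$, $\lambda\in[0,1)$, and let $Q$ have error at most $(1-\lambda)^2/10$. The only safe replacements for $Q$ are its row permutations.*

We next return to the setting of the example and measure misinformation directly. Let $Q^\varepsilon$ be the product classifier on $\{\mathrm{TP},\mathrm{TU},\mathrm{FP},\mathrm{FU}\}$ that predicts popularity perfectly and flips the misinformation label with probability $\varepsilon$. For $\varepsilon'<\varepsilon\le1/2$, the classifier $Q^\varepsilon$ is a garbling of $Q^{\varepsilon'}$. Thus $Q^{\varepsilon'}$ is at least as good on every single-round instance.

**Theorem 2.** *Let $0\le\varepsilon'<\varepsilon\le1/9$ and $g\in(0,1/2]$. There is a regular instance with a popularity-driven user and*
$$u_{\rm FP}<u_{\rm FU}<0<u_{\rm TU}<u_{\rm TP}$$
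*such that, for every $\lambda\in[0,1)$, the long-run fraction of true posts is at least $(1-\lambda)(1-2\varepsilon)g/(g+\varepsilon)$ under $Q^\varepsilon$ and at most $27g/2$ under $Q^{\varepsilon'}$.*

With $g=\sqrt\varepsilon$, long-run misinformation is at most $\lambda+2\sqrt\varepsilon$ before the upgrade and at least $1-14\sqrt\varepsilon$ after it. Taking $g$ small shows that every reduction of an error $\varepsilon\le(1-\lambda)/16$ strictly increases misinformation on some such instance. The platform in these instances dislikes every false post and values every true one.

## 6 The Threshold for Safe Replacement

The results above need some assumption on accuracy. For instance, by Lemma 1 every classifier safely replaces an uninformative one. We now locate the boundary for the switch to perfect predictions.

For $\delta>0$, the *uniform-error* classifier $Q_\delta$ has diagonal entries $(1+\delta)/(n+\delta)$ and all other entries $1/(n+\delta)$. Its *accuracy* is the diagonal entry. The experiments of [1] use this error pattern for each of their two three-class predictors. Let
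$$\delta_n=\frac{\sqrt{(n-1)(n+3)}-(n-1)}2$$
be the positive root of $\delta(n-1+\delta)=n-1$. Proofs for this section are in Appendix C.

**Theorem 3.** *Let $n\ge3$ and $\lambda=0$. The perfect classifier is a safe replacement for $Q_\delta$ if and only if $\delta\le\delta_n$. Equivalently, the accuracy of $Q_\delta$ must be at most*
$$p_n=\frac{1+\delta_n}{n+\delta_n}.$$

We have $p_3=2\sqrt3-3$, $p_n<2/(n+1)$ and $np_n\to2$. Within this family, perfect information is a guaranteed long-run improvement only over classifiers that are less than twice as accurate as guessing.

Above the threshold, the first round already produces a counterexample. Below it, we must control every run on every instance, although the multiplier and the withheld labels may change from round to round. We do this with a potential function. It shows that a final round which withholds many labels can be preceded by very little filtering. The potential also bounds the length of a run.

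**Proposition 1.** *Let $n\ge2$, $\lambda=0$ and $\delta>0$. On a regular instance, every run under $Q_\delta$ has at most $n-1$ active rounds.*

For this family, this halves the bound $2(n-1)$ stated in Theorem 4 of [1]. Finally, the assumption $n\ge3$ cannot be dropped from Theorem 1, Corollary 1 or Theorem 3.

**Proposition 2.** *Let $n=2$, $\lambda=0$ and $0\le\varepsilon'\le\varepsilon\le1/2$. The symmetric classifier with error $\varepsilon'$ is a safe replacement for the one with error $\varepsilon$.*

## 7 Discussion

With three or more states, the single-round ranking gives no long-run guarantee for replacing an accurate classifier. The cause is the round-by-round objective. When the old classifier is a garbling of the new one, the platform could keep its old outcome by adding the noise back, but program (1) gives it no reason to do so. Our results concern worst-case instances and the per-post utility at the limit. They do not say how often upgrades are harmful in practice.

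Several questions remain. We do not know the exact threshold in Theorem 3 for $\lambda>0$. We also do not know whether an imperfect classifier can safely replace $Q_\delta$ at accuracies between $p_n$ and the range of Corollary 1. Lastly, Theorem 2 treats one family of product classifiers. Characterizing all safe replacements for popularity-driven users is open.

## Appendix A

### Proof of Lemma 1

Suppose the claims hold up to round $t$, so that $w\cdot\mu_t>0$. Let $z=\mu_t\circ Q^\top\pi_t$, and let $p=1-z\cdot\mathbf 1$ be the probability of sharing. Feasibility gives $w\cdot(\mu_t-z)>0$, so $p>0$. Hence
$$\mu_{t+1}=\lambda\mu_t+(1-\lambda)\frac{\mu_t-z}{p}\ \propto\ \mu_t-\gamma_tz,\qquad\gamma_t=\frac{1-\lambda}{\lambda p+1-\lambda}\in[1-\lambda,1].$$
This is the stated recursion. In the notation of Section 4.2, $\alpha\cdot X_t$ increases by $\gamma_t\,\pi_t\cdot G\ge0$, and $\beta\cdot X_t$ increases by $\gamma_t\,\pi_t\cdot D\ge0$.

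The vectors $X_t$ are non-negative and coordinatewise non-increasing. Therefore $u\cdot\mu_t=\alpha\cdot X_t/m\cdot X_t$ is non-decreasing and $X_t$ converges. The limit is nonzero because $\alpha\cdot X_\infty\ge\alpha\cdot\mathbf 1>0$, so $\mu_t$ converges too. Finally, $U(Q)\ge u\cdot\mu_1\ge(1-\lambda)u\cdot\rho_0$. ∎

## Appendix B

### Proof of Theorem 1

Each column of $Q-I$ has $\ell_1$ norm at most $2\varepsilon$. So $Q$ is invertible, and each column of $Q^{-1}$ has $\ell_1$ norm at most $1/(1-2\varepsilon)$. Put $H=Q'Q^{-1}\ne I$. Its columns sum to one, and the entries of $H-I=(Q'-Q)Q^{-1}$ have absolute value at most $\varepsilon/(1-2\varepsilon)\le1/7$.

In both cases below we choose $m$, $u$ and a vector $b$, and define $w$ by $\beta=Q^{-1}b$. The initial credits are then $-b$ under $Q$ and $-Hb$ under $Q'$. Moreover, $\beta\cdot\mathbf 1=b\cdot\mathbf 1$. By Lemma 1, the bound on $U(Q)$ follows once we show
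$$u\cdot\rho_0\ge\frac{(1-2\varepsilon)g}{g+\varepsilon}\quad\text{under }Q.\tag{3}$$

**Case 1: $H$ has a negative entry.** This entry is off the diagonal. Rename states and labels together so that $H_{13}<0$. Put $c=(1+\lambda)/2$ and
$$m=\Big(g,\,1,\,\tfrac g{n-2},\dots,\tfrac g{n-2}\Big),\qquad u=(-1,\,cg,\,1,\dots,1),\qquad b=(1,\,-1,\,K,\,1,\dots,1),$$
where $K\ge1$ is large enough that $(Hb)_1<0$. The instance is regular, since $\alpha\cdot\mathbf 1=cg$ and $b\cdot\mathbf 1>0$.

Under $Q$, the initial gains satisfy
$$G_1\ge g(1-3\varepsilon),\qquad G_2\ge-g(c+\varepsilon),\qquad G_j\le g\varepsilon\quad(j\ge3).$$
Since $1-c>4\varepsilon$, we can choose $\nu$ strictly between $g(c+\varepsilon)$ and $g(1-3\varepsilon)$. Then $G_j-\nu b_j$ is positive for $j=1,2$ and negative for $j\ge3$. Withholding exactly labels 1 and 2 has total credit zero, so by (2) it is the unique optimum.

The shared mass is at most $g\varepsilon$ in state 1, at most $\varepsilon$ in state 2, and at least $g(1-\varepsilon)$ in the other states together. Since $u_2>0$,
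$$u\cdot\rho_0\ge\frac{g(1-\varepsilon)-g\varepsilon}{g(1-\varepsilon)+g\varepsilon+\varepsilon},$$
which is (3).

Under $Q'$, withholding label 1 alone is feasible and has gain at least $g(1-3\varepsilon)$. Thus $\alpha\cdot X_1\ge cg+(1-\lambda)(1-3\varepsilon)g$. On the other hand,
$$\alpha\cdot X_1\le\alpha\cdot X_\infty\le g\,(cX_\infty(2)+1).$$
It follows that $cX_\infty(2)\ge(1-\lambda)(\tfrac12-3\varepsilon)\ge(1-\lambda)/6$. Using $m\cdot X_\infty\ge X_\infty(2)$, we obtain
$$U(Q')\le g\Big(c+\frac1{X_\infty(2)}\Big)\le\frac{g(1+\lambda)(7-\lambda)}{2(1-\lambda)}\le\frac{6g}{1-\lambda}.$$

**Case 2: $H\ge0$.** Some off-diagonal entry is positive, say $H_{21}$. Set $m_2=1$, $u_2=-g/2$ and $b_2=-1$. For $j\ne2$, set $m_j=g/(n-1)$, $u_j=1$ and $b_j=K$, where $K>\max(2/\varepsilon,1/H_{21})$. This instance is regular.

The entries of $H$ are at most 1 and its diagonal entries are at least $6/7$, so every coordinate of $Hb$ is positive. Under $Q'$ only $\pi=0$ is feasible, and $U(Q')=u\cdot\mu_0\le g/2$.

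Under $Q$, label 2 has positive credit and gain at least $g((1-\varepsilon)/2-\varepsilon)>0$, so $\pi_2=1$. Feasibility gives $\sum_{j\ne2}\pi_j\le1/K\le\varepsilon/2$. The shared mass is at most $\varepsilon$ in state 2, and lies between $g(1-3\varepsilon/2)$ and $g$ in the other states together. This gives (3). ∎

### Proof of Corollary 1

Permuting rows does not change the possible sequences of priors, so row permutations are safe. Conversely, let $Q'$ be a safe replacement and put $\varepsilon_0=(1-\lambda)^2/10$.

Suppose some row $j$ of $Q$ is not a non-negative combination of the rows of $Q'$. Farkas' lemma gives $v$ with $Q'v\ge0$ and $(Qv)_j<0$. Note that $v\cdot\mathbf 1=\mathbf 1^\top Q'v\ge0$. Adding a small positive multiple of $\mathbf 1$ to $v$ preserves both conditions and makes $v\cdot\mathbf 1>0$. Take $u=w=v$ and a uniform prior. Under $Q'$ no round is active. Under $Q$ the first round is active, so $U(Q)>u\cdot\mu_0=U(Q')$. This contradicts safety.

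Hence $Q=BQ'$ with $B\ge0$. Since $Q$ is invertible, so is $Q'$. From $\mathbf 1^\top BQ'=\mathbf 1^\top=\mathbf 1^\top Q'$, the columns of $B$ sum to one.

For each $\theta$ we have $\sum_lB_{\theta l}Q'_{l\theta}\ge1-\varepsilon_0$, so some $l(\theta)$ satisfies $B_{\theta,l(\theta)}\ge1-\varepsilon_0>1/2$. These indices are distinct. Permute the rows of $Q'$ so that $l(\theta)=\theta$. The off-diagonal entries of $B$ are now at most $\varepsilon_0$, and
$$1-\varepsilon_0\le Q'_{\theta\theta}+\varepsilon_0(1-Q'_{\theta\theta}).$$
So $Q'$ has error at most $\varepsilon_0/(1-\varepsilon_0)\le\varepsilon$, where $\varepsilon=(1-\lambda)^2/9$.

If $Q'\ne Q$, apply Theorem 1. As $g\to0$, the ratio of its lower bound on $U(Q)$ to its upper bound on $U(Q')$ tends to $\tfrac32(1-2\varepsilon)\ge\tfrac76$. This contradicts safety. ∎

### Proof of Theorem 2

Consider the following instance, where $c\in(1/2,1)$ is chosen below.

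| $\theta$ | TP | TU | FP | FU |
|---|---|---|---|---|
| $m$ | $g$ | $g/5$ | $1$ | $4g/5$ |
| $u$ | $1$ | $c$ | $-g/2$ | $-g/4$ |
| $w$ | $1$ | $-1/g$ | $1$ | $-1/g$ |

It is regular, since $\alpha\cdot\mathbf 1=g/2+g(c-g)/5>0$ and $\beta\cdot\mathbf 1=g$.

In round $t$, label $j$ puts weight $Q_{j\theta}X_t(\theta)$ on state $\theta$. We ignore labels of total weight zero. Define the *ratio* $x\in[0,\infty]$ of a popular label as its weight on TP divided by its weight on FP. For an unpopular label, use its weight on FU divided by its weight on TU.

A popular label spends credit and returns a gain of $R(x)$ per unit. An unpopular label supplies credit at a cost of $C(x)$ per unit. Here
$$R(x)=\frac{g(1/2-x)}{1+gx},\qquad C(x)=\frac{g(c-gx)}{1+4x},$$
and both functions are strictly decreasing. We have $C(x)<R(x)$ exactly when $c<f(x)$, where
$$f(x)=gx+\frac{1/2+x-4x^2}{1+gx}.$$
On $[0,1/8]$,
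$$f'(x)=g+\frac{1-8x}{1+gx}-\frac{g(1/2+x-4x^2)}{(1+gx)^2}>0,$$
and $f$ takes values in $[1/2,1)$. Put $o=\varepsilon/(1-\varepsilon)$ and $o'=\varepsilon'/(1-\varepsilon')$, so that $0\le o'<o\le1/8$. Choose $c$ strictly between $f(o')$ and $f(o)$. Then
$$0<C(o)<R(o)\qquad\text{and}\qquad0<R(o')<C(o').$$

**The run under $Q^\varepsilon$.** In round 0, labels FP and TU have ratio $o$, and labels TP and FU have ratio $1/o$. Label FP spends $1-\varepsilon+g\varepsilon$ units of credit. Label FU supplies $(4-3\varepsilon)/5$, which is less, and the two unpopular labels together supply $1$.

Apply (2) with $\nu=C(o)$. The optimum withholds labels FP and FU, shares label TP, and withholds just enough of label TU to make the total credit zero. The shared mass is $g(1-\varepsilon)$ in TP, $\varepsilon$ in FP, and at most $g\varepsilon$ in the unpopular states. Hence
$$u\cdot\rho_0\ge\frac{g(1-\varepsilon)-g\varepsilon/2-g^2\varepsilon/4}{g+\varepsilon}\ge\frac{(1-2\varepsilon)g}{g+\varepsilon}.$$
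The long-run fraction of true posts is at least $U(Q^\varepsilon)$, because $u\le1$ on true states and $u<0$ on false ones. Lemma 1 gives the first bound.

**The run under $Q^{\varepsilon'}$.** We show by induction that labels TP and TU are never withheld. If this holds before round $t$, then $X_t(\mathrm{TP})\ge X_t(\mathrm{FP})$ and $X_t(\mathrm{TU})\ge X_t(\mathrm{FU})$. So both popular labels have ratio at least $o'$, and label TU has ratio at most $o'$. Label TP has ratio at least 8, so its return is negative and it is not withheld.

Suppose an unpopular label with ratio $x$ is withheld with positive probability. The multiplier then satisfies $C(x)\le\nu$. If $\nu>R(o')$, no popular label is withheld and the total credit is positive, contrary to (2). Thus $C(x)\le R(o')<C(o')$, which gives
$$x>o'.\tag{4}$$
This excludes label TU and completes the induction.

We claim that $X_\infty(\mathrm{TU})\ge4/9$. If $\varepsilon'=0$, this coordinate stays equal to 1. Otherwise let $L=1/o'\ge8$. Each round multiplies the TU and FU coordinates by $1-\tau\varepsilon'$ and $1-\tau L\varepsilon'$ respectively, for some $\tau\in[0,1]$. Bernoulli's inequality gives $X_t(\mathrm{FU})\le X_t(\mathrm{TU})^L$.

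Whenever label FU is withheld, (4) gives $LX_t(\mathrm{FU})/X_t(\mathrm{TU})>1/L$. Hence $X_t(\mathrm{TU})^{L-1}>L^{-2}>2^{-(L-1)}$, so $X_t(\mathrm{TU})>1/2$. Such a round multiplies this coordinate by at least $8/9$, and other rounds leave it unchanged. This proves the claim.

Finally, $\beta\cdot X_\infty\ge g$ implies $X_\infty(\mathrm{FP})\ge X_\infty(\mathrm{TU})/5\ge4/45$. The true states have total mass at most $6g/5$, so their fraction is at most $27g/2$. ∎

## Appendix C

Throughout this appendix $\lambda=0$.

### Runs under a uniform-error classifier

Fix a run under $Q_\delta$, and put
$$N=n+\delta,\qquad s_t=\pi_t\cdot\mathbf 1,\qquad k_t=\frac\delta{N-s_t}.$$
The vector $\mathbf 1-Q_\delta^\top\pi_t$ is a positive multiple of $\mathbf 1-k_t\pi_t$. So $\mu_t\propto m\circ Z_t$, where $Z_0=\mathbf 1$ and $Z_{t+1}=Z_t\circ(\mathbf 1-k_t\pi_t)$. Define
$$a_t=\frac{\alpha\cdot Z_t}\delta>0,\qquad b_t=\frac{\beta\cdot Z_t}\delta>0,\qquad h_t=-\alpha\cdot(Z_t\circ\pi_t).$$
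After a common positive scaling, label $j$ has gain $-\alpha_jZ_t(j)-a_t$ and credit $-\beta_jZ_t(j)-b_t$. In an active round, therefore,
$$h_t>s_ta_t,\qquad-\beta\cdot(Z_t\circ\pi_t)\ge s_tb_t,\qquad\delta a_{t+1}=\delta a_t+k_th_t,\qquad b_{t+1}\ge b_t.\tag{5}$$

In such a round, (2) shows that some label is fully withheld. Some label is not withheld at all, because $\sum_j(G_j+\nu D_j)=-N(a_t+\nu b_t)<0$. Thus $1\le s_t\le n-1$, $k_t\le\delta/(1+\delta)$, and
$$\frac{k_t}{1-k_t}=\frac\delta{n-s_t}.$$
Our potential is
$$\Gamma_t=h_t-(s_t-1)a_t ,$$
which is the value of the scaled program plus $a_t$. In an active round, $a_t<\Gamma_t\le h_t$.

**Lemma 2.** *If rounds $t$ and $t+1$ are active, then*
$$\Gamma_{t+1}\le h_{t+1}-(s_{t+1}-1)a_t\le(1-k_t)\Gamma_t .$$

*Proof.* The first inequality holds because $a_{t+1}\ge a_t$. For the second, let $\nu$ be a multiplier of round $t$, and put
$$e_j=-(\alpha_j+\nu\beta_j)Z_t(j)-\nu b_t,\qquad f_j=1-k_t\pi_t(j)\in(0,1].$$
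By duality, $\Gamma_t-a_t=\sum_j(e_j-a_t)_+$.

Add $\nu$ times the total credit of round $t+1$ to $h_{t+1}$, and use $b_{t+1}\ge f_jb_t$. This gives $h_{t+1}\le\sum_j\pi_{t+1}(j)f_je_j$, and so
$$0<h_{t+1}-s_{t+1}a_t\le\sum_j(f_je_j-a_t)_+ .$$
At least one term on the right is positive. Each positive term has $e_j>a_t$, so $f_j=1-k_t$ by (2). That term therefore equals $(1-k_t)(e_j-a_t)-k_ta_t$. The sum is at most $(1-k_t)(\Gamma_t-a_t)-k_ta_t=(1-k_t)\Gamma_t-a_t$. ∎

**Lemma 3.** *Suppose rounds $0,\dots,T$ are active, with $T\ge1$. Put $s=s_T$, $q=n-s$ and $P=\prod_{t<T}(1-k_t)^{-1}$. Then*
$$0<a_{T-1}<\frac{q-s_{T-1}}{N-s_{T-1}}\,\Gamma_{T-1},\tag{6}$$
$$\Big(1+\frac\delta{n-1}\Big)^T\le P<1+\frac{\delta q}{n-1}.\tag{7}$$

*Proof.* Put $\sigma=n-s_{T-1}$ and $E=(1-k_{T-1})\Gamma_{T-1}=\sigma\Gamma_{T-1}/(\sigma+\delta)$. By (5) and $h_{T-1}\ge\Gamma_{T-1}$, we have $a_T\ge a_{T-1}+E/\sigma$. Lemma 2 gives
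$$E>sa_T-(s-1)a_{T-1}\ge a_{T-1}+sE/\sigma .$$
Thus $a_{T-1}/E<1-s/\sigma$, which is (6).

Let $\Phi_t=1+\delta a_t/\Gamma_t\ge1$. For $t<T$, Lemma 2 and (5) give
$$\Phi_{t+1}\ge1+\frac{\delta a_t+k_t\Gamma_t}{(1-k_t)\Gamma_t}=\frac{\Phi_t}{1-k_t}.$$
Consequently,
$$P\le\frac{\Phi_{T-1}}{1-k_{T-1}}=1+\frac\delta\sigma+\frac{\delta a_{T-1}}E<1+\delta\Big(1-\frac{s-1}\sigma\Big)\le1+\frac{\delta q}{n-1}.$$
The lower bound in (7) follows from $s_t\ge1$. ∎

### Proof of Proposition 1

The active rounds form an initial segment. If rounds $0,\dots,T$ are active and $T\ge1$, then (7) and Bernoulli's inequality give $T<q\le n-1$. Hence $T+1\le n-1$. ∎

### Proof of Theorem 3: necessity

Note that $\delta\le\delta_n$ is equivalent to $\delta N\le N-1$. Suppose $\delta N>N-1$. The inequality $\delta(1+\delta+h)>\delta+h$ then holds at $h=n-1$, so it holds for some $h>n-1$. Fix such an $h$. For a small $\eta>0$, set
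$$\alpha_1=-h,\quad\beta_1=-\tfrac12,\qquad\alpha_j=\eta,\quad\beta_j=-1-\tfrac1{2(n-2)}\quad(1<j<n).$$
Choose $\alpha_n,\beta_n>0$ so that $\alpha\cdot\mathbf 1=\beta\cdot\mathbf 1=\delta$. Any positive $m$ defines a regular instance through $u_\theta=\alpha_\theta/m_\theta$ and $w_\theta=\beta_\theta/m_\theta$.

Under $I$, label 1 has positive gain and credit, and all other gains are negative. The process removes state 1 and stops, so $U(I)=(\delta+h)/\sum_{j>1}m_j$.

Under $Q_\delta$ we have $a_0=b_0=1$. Label 1 has gain $h-1$ and credit $-1/2$. Each middle label has gain $-1-\eta$ and credit $1/(2(n-2))$. Label $n$ has negative gain and credit. For small $\eta$ there is a $\nu$ with
$$2(n-2)(1+\eta)<\nu<2(h-1).$$
By (2), the unique optimum withholds labels $1,\dots,n-1$. Thus $k_0=\delta/(1+\delta)$, $h_0=h-(n-2)\eta$ and $Z_1(2)=1/(1+\delta)$. By Lemma 1,
$$U(Q_\delta)\ge\frac{\delta+k_0h_0}{m\cdot Z_1}.$$
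Set $m_2=1$ and let the other masses tend to zero. This lower bound tends to $\delta(1+\delta+h_0)$, while $U(I)$ tends to $\delta+h$. For small $\eta$ and small positive masses, $U(Q_\delta)>U(I)$. ∎

### Proof of Theorem 3: sufficiency

Assume $\delta N\le N-1$, so that $\delta<1$. Fix a regular instance and a run under each classifier. If the run under $Q_\delta$ has no active round, Lemma 1 gives the result. Otherwise let $T$ be its last active round, and put
$$s=s_T,\qquad q=n-s,\qquad Z=Z_{T+1},\qquad A=\alpha\cdot Z=\delta a_T+k_Th_T .$$
Then $U(Q_\delta)=A/(m\cdot Z)$. We will use $s,q\ge1$ and $sq=n-1+(s-1)(q-1)$.

**Step 1: reduction to one state.** Let $\nu^*$ be a multiplier of round 0 under $I$. Put
$$c_j=-\alpha_j-\nu^*\beta_j,\qquad S=\{j:c_j>0\},\qquad A^*=\alpha\cdot\mathbf 1+\sum_{j\in S}c_j .$$
Under $I$, the vector $X_1$ vanishes on $S$ and $\alpha\cdot X_1=A^*$. So $U(I)\ge A^*/\sum_{\theta\notin S}m_\theta$. It suffices to prove
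$$Z(\theta)A^*\ge A\qquad\text{for every }\theta\notin S.\tag{8}$$

Fix $\theta\notin S$. For $t\le T$, let $W_t=\sum_{j\in S}c_jZ_t(j)$ and $\psi_t=\min\{1,\,s_t-\pi_t(\theta)\}$. Since $\beta\cdot Z_t\ge\beta\cdot\mathbf 1$,
$$\delta a_t-\alpha\cdot\mathbf 1\le c\cdot(\mathbf 1-Z_t)\le\sum_{j\in S}c_j-W_t .$$
By (5), we also have $0<h_t\le c\cdot(Z_t\circ\pi_t)\le\psi_tW_t$. Therefore $\psi_t>0$ and
$$A^*\ge\delta a_t+h_t/\psi_t .\tag{9}$$

Call round $t$ *exceptional* if $\pi_t(\theta)>s_t-1$. In that case $\theta$ is the only fully withheld label, $s_t<2$, and $\psi_t=s_t-1$. In any other round, $\pi_t(\theta)\le\min\{1,s_t-1\}$.

**Step 2: the last round.** For $\psi\in(0,1]$, the ratio $(\delta a_T+h/\psi)/(\delta a_T+k_Th)$ increases with $h$. Using $h_T>sa_T$ gives
$$\big(1-k_T\pi_T(\theta)\big)\frac{\delta a_T+h_T/\psi}A\ \ge\ \frac{\big(q+\delta(1-\pi_T(\theta))\big)(s/\psi+\delta)}{\delta N}.\tag{10}$$
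Define
$$F=\big(q+\delta(2-s)_+\big)(s+\delta).$$
For $\psi=\psi_T$, the numerator on the right of (10) is at least $F$. This is immediate if round $T$ is not exceptional. If it is exceptional, the numerator equals $q(s+\delta)+qs(2-s)/(s-1)$, and
$$\frac{qs}{s-1}\ge n-1\ge\delta(n-1+\delta)\ge\delta(s+\delta).$$
By (9) and $\delta N\le N-1$, inequality (8) now follows whenever
$$Z_T(\theta)F\ge N-1.\tag{11}$$

We will also use the elementary inequality
$$\big(s+\delta(2-q)_+\big)\big(q+\delta(2-s)_+\big)\ge N-1.\tag{12}$$
To prove it, assume by symmetry that $q\le s$. If $q\ge2$, then $sq\ge n\ge N-1$. If $q<2$, the left side is at least
$$sq+\delta q(2-q)\ge n-1+(q-1)^2+\delta\big(1-(q-1)^2\big)\ge N-1 .$$
For $T=0$, (11) follows directly from (12).

**Step 3: the case $T\ge2$.** By (7), $q>2+\delta/(n-1)$, so $n\ge4$. Since $Z_T(\theta)\ge1/P$, it is enough to show that
$$\Delta:=F-(N-1)\Big(1+\frac{\delta q}{n-1}\Big)=(q-1)(s-1)+\delta(2-s)_+(s+\delta)-\delta-\frac{\delta^2q}{n-1}$$
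is non-negative.

If $s\ge2$, then $n\ge5$ and $(q-1)(s-1)\ge n-3\ge2$, so $\Delta\ge0$. If $s=1+\varphi$ with $0\le\varphi<1$, then
$$\Delta=\varphi\Big[q-1-\delta\varphi-\delta^2\,\frac{n-2}{n-1}\Big].$$
For $n\ge5$ we have $q-1>2$, so the bracket is positive. For $n=4$, the bound $q>2+\delta/3$ says that $\varphi<1-\delta/3$. The bracket is then
$$2-(1+\delta)\varphi-\tfrac23\delta^2\ge1-\tfrac23\delta-\tfrac13\delta^2\ge0.$$

**Step 4: the case $T=1$.** By (6), $s_0<q$, and hence $k_0<\delta/(s+\delta)$. So
$$1-k_0x\ge\frac{s+\delta(2-q)_+}{s+\delta}\qquad\text{for }0\le x\le\min\{1,q-1\}.\tag{13}$$
If $q\ge2$, or if round 0 is not exceptional, this applies to $x=\pi_0(\theta)$. Then (12) gives (11).

It remains to treat $q<2$ with round 0 exceptional. Put
$$\varphi=\psi_0=s_0-1\in(0,q-1),\qquad\sigma=n-s_0>s,\qquad M=\delta a_1+h_1 .$$
Inequality (6) gives $a_0\le(1-\varphi)h_0/(\sigma+\delta)$. Lemma 2 and (5) give $M\le\delta a_0+h_0+(s-1)a_0$. Hence
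$$M\le h_0\Big(1+(1-\varphi)\frac{\sigma-1+\delta}{\sigma+\delta}\Big)\le(2-\varphi)h_0\le\frac{h_0}\varphi.\tag{14}$$
By (9) at $t=0$,
$$A^*-M\ge(1-\varphi)h_0\Big(\frac1\varphi-\frac{\sigma-1}\sigma\Big)\ge\frac{(1-\varphi)h_0}{\varphi\sigma}\ge(1-\varphi)\frac\delta\sigma M .$$
Since $\delta/\sigma=k_0/(1-k_0)$ and $Z_1(\theta)=1-k_0$, this says that
$$Z_1(\theta)A^*\ge(1-k_0\varphi)M .$$
If round 1 is not exceptional, combine this with (13) at $x=\varphi$, with (10) at $\psi=1$, and with (12). The result is (8).

Finally, suppose both rounds are exceptional. Then $s,q<2$, so $n=3$ and $\delta\le\sqrt3-1<3/4$. Also $s_0<q$ gives $\psi_0+\psi_1<1$, so one of the following cases applies.

- *Suppose $\psi_0\le1/2$.* Then $3/2\le\sigma\le2$, so $Z_1(\theta)=\sigma/(\sigma+\delta)\ge2/3$. By (9) and the first bound in (14),
$$M/A^*\le\varphi\big(1+\tfrac23(1-\varphi)\big)\le\tfrac23 .$$
Thus $Z_1(\theta)A^*\ge M$. Now (10) at $\psi=1$ gives $Z(\theta)A^*/A\ge q(s+\delta)/(\delta N)\ge1$.

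- *Suppose $\psi_1\le1/2$.* Then $q\ge3/2$ and $s/\psi_1\ge3$. We also have $Z_1(\theta)\ge1/(1+\delta)$ and $\delta N\le2+\delta$. By (9) and (10),
$$\frac{Z(\theta)A^*}A\ge\frac{\frac32(3+\delta)}{(1+\delta)(2+\delta)}>1,$$
where the last step uses $\delta(2+\delta)\le2$.

This proves (8) in every case. ∎

### Proof of Proposition 2

If $u\ge0$, no round is active. Otherwise we may assume $u_1>0>u_2$, so the platform's utility decreases with the odds $r=\mu(2)/\mu(1)$. Let $r_0$ be the initial odds. Let $\mathcal B\subseteq[0,\infty]$ be the set of odds at which the platform strictly prefers withholding and the user weakly prefers it. In an active round, the odds of the withheld posts lie in $\mathcal B$. So if $\mathcal B$ is empty, nothing happens under either classifier.

Otherwise $\mathcal B$ lies above $r_0$. Both parties' expected gains from sharing are linear in $\mu(2)$ and positive at $r_0$, so both are decreasing. Hence $\mathcal B$ is upward closed, and both parties strictly prefer sharing at all odds at most $r_0$.

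Let $L=(1-\varepsilon)/\varepsilon\in[1,\infty]$. Label 1 has odds at most $r_0$ and is never withheld. Label 2 is withheld in round 0, and then fully, exactly when $Lr_0\in\mathcal B$. In that event the odds become $r_0/L$. Label 2 then has odds $r_0$ or has no mass, so the process stops.

The final odds are thus $r_0/L$ if $Lr_0\in\mathcal B$, and $r_0$ otherwise. They are non-increasing in $L$, which proves the claim. ∎
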